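# Noise on Data or Noise on Queries: The Optimal Low-Rank Mechanism for Random Batch Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Low-Rank Mechanism (LRM) answers $m$ linear queries on $n$ counts under $\epsilon$-differential privacy by factoring the workload matrix and adding Laplace noise between the factors. It is designed to improve on two naive factorizations, *noise on data* (NOD) and *noise on queries* (NOQ). We ask when the best factorization starts to beat them on a random workload, and we answer this for Gaussian workloads as $m\to\infty$.

With independent coefficients there is a sharp transition at $n=\frac2\pi m^2$. Below it, NOD is *exactly* optimal, and is the only optimum among factorizations with any number of intermediate queries. Above it, NOQ is optimal within a factor $1+o(1)$ for all subexponential $n$. For correlated queries whose stable rank $k$ is comparable to their rank, NOD remains the unique optimum up to $n=k^2/5$, and one additional query beats it from $n=7k^2$. The constant $2/\pi$ comes from a sharp inequality: among all dictionaries with a given Frobenius norm, a scaled orthonormal basis represents a Gaussian vector with the least expected $\mathcal L_1$ norm.

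## 1 Introduction

Differential privacy [4] protects individuals by perturbing the statistics computed from their records. When many linear queries arrive together, accuracy depends on where the perturbation is applied. NOD perturbs each of the $n$ unit counts and evaluates the queries on the noisy counts. NOQ evaluates the $m$ queries first and perturbs the answers.

The matrix mechanism of Li et al. [9] and the Low-Rank Mechanism of Yuan et al. [16, 17] search the space between these two methods. LRM writes the workload as $W=BL$, answers the intermediate queries $L$ with Laplace noise, and recombines the results with $B$. An example from [16] is

$$W=\begin{pmatrix}0&2&1&1\\0&1&0&2\\1&0&2&2\end{pmatrix}.$$

Here NOQ has total squared error $150/\epsilon^2$ and NOD has $40/\epsilon^2$. An irregular decomposition in [16] reaches $39/\epsilon^2$, and one in [17] reaches $38/\epsilon^2$. One might expect such irregular savings to accumulate in large workloads.

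Yuan et al. evaluate LRM on randomly generated workloads. On one family they observe that plain Laplace noise is best on small domains, and that the error of LRM levels off on large ones. Their program is non-convex, so experiments cannot show whether this behavior belongs to the optimum or to the solver. This suggests our question: **how large must the domain of a random workload be before any decomposition beats NOD, and what is optimal after that?**

Let $\mathrm{OPT}(W)$ be the least error of a decomposition, in units of $2/\epsilon^2$. For independent standard Gaussian coefficients and $\ln n=o(m)$, we prove that with high probability

$$\mathrm{OPT}(W)=(1+o(1))\min\Big\{mn,\ \tfrac2\pi m^3\Big\}.$$

The two terms are the errors of NOD and NOQ, so nothing between the naive methods helps to first order, even where their errors cross. For $n\le\kappa m^2$ with fixed $\kappa<2/\pi$, the result is exact: every decomposition other than NOD is strictly worse (Theorem 2). This holds although the rank of $W$ may be as small as $O(\sqrt n)$.

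For correlated queries, including the *WRelated* family of [16], we locate the threshold within a constant factor (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 solves the problem for one random column. Section 5 passes from one column to the whole workload, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

### 2.1 Lower Bounds for Batch Queries

The singular value bound of Li and Miklau [10] states that $\mathrm{OPT}(W)$ is at least the squared sum of the singular values of $W$, divided by $n$. For independent Gaussian coefficients this quantity is at most $(1+o(1))m^2$. Near the transition it misses the optimum by a factor of order $m$.

Hardt and Talwar [7] determine the error of the best private mechanism for random sign queries. Its square has order $m^2\log(n/m)/\epsilon^2$ for $2m\le n\le 2^m$. That mechanism is not a Laplace decomposition, and our larger lower bounds apply only to decompositions.

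Bhowmik and Hasan [3] recently determined the order of $\mathrm{OPT}$ for prefix sums, allowing arbitrary real factors. They use the distances from the columns of $W$ to low-dimensional subspaces. On the constructive side, HDMM [11] optimizes over strategies that consist of the unit counts and a few extra queries. The construction in Theorem 3(b) has that form. We know of no earlier result that gives the leading constant of $\mathrm{OPT}$, or the threshold for optimality of NOD, on random workloads.

### 2.2 Convex Geometry

A decomposition encloses the columns of $W$ in a symmetric polytope and pays the sum of the squared lengths of its generators. The vertex index of Bezdek and Litvak [2] is a similar quantity without the squares. Combining a net of candidate polytopes with the independence of random points is Gluskin's method [6]; see [5] for a recent application. We use this method in Lemma 6, with additional accounting to obtain an exact result.

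Theorem 1 is related to Vaaler's theorem on sections of the cube [15], its quadratic analogue by Ball and Prodromou [1], and Ivanov's theorem on the volume of projections of the cross-polytope [8]. As in [8], we split Gaussian space into the cones over the facets of a polytope. For volume, a linear change of variables reduces the problem to the case $BB^T=I$. That reduction is unavailable for the expected $\mathcal L_1$ norm, and LRM requires a bound for arbitrary $B$.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $b_i$ and $w_j$ for the columns of $B$ and $W$. The vector $G$ is standard Gaussian, and $\mu=\sqrt{2/\pi}$. *With high probability* (w.h.p.) means with probability tending to one.

### 3.1 Workload Decomposition

A *decomposition* of $W$ is a factorization $W=BL$, of any finite inner dimension, with $\sum_i|L_{ij}|\le1$ for all $j$. Its expected squared error is $2\|B\|_F^2/\epsilon^2$, and the normalization of $L$ loses nothing [16, Theorem 1]. We call $\|B\|_F^2$ its *cost*, and let $\mathrm{OPT}(W)$ be the infimum of the costs.

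NOD is the pair $(W,I)$ and costs $\|W\|_F^2$. NOQ is $(\Delta I,W/\Delta)$ with $\Delta=\max_j\|w_j\|_1$, and costs $m\Delta^2$. We say that NOD is *uniquely optimal* if every decomposition of cost at most $\|W\|_F^2$ equals NOD, up to the order and signs of the intermediate queries and padding with zeros.

### 3.2 Sparse Codes

If the columns of $B$ span the space, put $\|x\|_B=\min\{\|y\|_1:By=x\}$. A minimizer is a *code of $x$ at level $0$*. A feasible $y$ is optimal exactly when $B^Tv\in\partial\|y\|_1$ for some $v$.

For any $B$ and $t>0$, a *code at level $t$* minimizes the Lasso objective $\frac12|x-By|^2+t\|y\|_1$. Its residual $Z=x-By$ is the Euclidean projection of $x$ onto $\{v:\|B^Tv\|_\infty\le t\}$; see [14]. The optimality condition is $B^TZ\in t\,\partial\|y\|_1$, and so

$$\langle Z,x-Z\rangle=t\|y\|_1.\tag{1}$$

Both $Z$ and $x-Z$ are odd, piecewise affine, $1$-Lipschitz functions of $x$.

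Call $B$ *generic* if, for every $v$, the columns with $|\langle b_i,v\rangle|=1$ are linearly independent. Almost every rescaling of the columns is generic, because a violation imposes one of finitely many nontrivial linear equations on the reciprocal scale factors. For generic $B$, codes are unique. At level $0$, the cones over the facets of $\mathrm{conv}\{\pm b_i\}$ are then simplicial. The code is continuous, is linear on each cone, and has full-rank support in the interior of each cone.

### 3.3 Gaussian Estimates

An $a$-Lipschitz function of $G$ has variance at most $a^2$, and exceeds its mean by $u$ with probability at most $e^{-u^2/2a^2}$. For a Lipschitz vector field $V$, the Gaussian divergence $\delta(V)=\langle G,V\rangle-\operatorname{div}V$ has mean zero and satisfies [12, Section 1.3]

$$\mathbb E\,\delta(V)^2=\mathbb E|V|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big).\tag{2}$$

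Let $g$ be standard normal with density $\varphi$. Define

$$P(s)=2\Pr[g>s],\qquad S(s)=2\,\mathbb E(g-s)_+,\qquad A=(S/\mu)^{1/3},$$
$$\lambda=2\varphi/P,\qquad R=1/\lambda,\qquad \nu(s)=\lambda(s)-s=S(s)/P(s).$$

Then $S'=-P$ and $\lambda'=\lambda\nu$. On the whole line, $0<\lambda'<1$ and $\lambda$ is convex [13]. Hence $\nu$ decreases and $R$ is log-convex. We also use

$$x_0=1-\frac{\pi P-3A^2}{\pi-3},\qquad K_0(s)=2\int_0^su^2\varphi(u)\,du=1-P(s)-2s\varphi(s),\qquad z=x_0-5K_0.$$

**Lemma 1.** *(a) $z(0)=0$, and $z$ is nondecreasing on $[0,3/4]$. (b) $x_0(s)>1$ for $s\ge3/4$. (c) $S(s)^2\ge P(s)^3/2$ for $s\ge0$.*

## 4 Encoding a Random Column

A decomposition must give every column of $W$ a code of $\mathcal L_1$ norm at most one. We first study the same requirement on average, for a matrix $B$ chosen before the column is drawn.

Fix a generic $B$ and a level, and let $y$ be the code of $G$. Discard the columns that are almost surely unused. For the others put

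$$e_i=b_i/|b_i|,\qquad g_i=\langle G,e_i\rangle,\qquad Y_i=|b_i|y_i,\qquad p_i=\Pr[Y_i\ne0],$$

and define $s_i\ge0$ by $P(s_i)=p_i$.

**Lemma 2.** *There are extended-real functions $\alpha\le\beta$ of $G-g_ie_i$, with $-\alpha$ distributed as $\beta$, such that*

$$Y_i=(g_i-\beta)_+-(\alpha-g_i)_+.$$

*Moreover, $\mathbb EP(\beta)=p_i$ and*

$$\mathbb E|Y_i|-S(s_i)=\mathbb E\int_{s_i}^{\beta}\big(R(s_i)-R(u)\big)\,2\varphi(u)\,du\ \ge\ 0.\tag{3}$$

In the rest of this section the level is $0$ and the dimension is $m$, so $\sum_ip_i=m$. Put $a_i=(\mathbb E|Y_i|/\mu)^{1/3}$. The inequality we seek reduces to $\sum_ia_i^2\ge m$.

Lemma 2 gives $a_i\ge A(s_i)$, which would suffice if $A^2\ge P$. That inequality narrowly fails: $A^2/P\approx0.9975$ at $s=0.1$. We must therefore exclude a small gain from using slightly more than $m$ columns. Such columns are linearly dependent. We show that dependence forces the thresholds $\alpha,\beta$ to fluctuate, which increases the gap in (3).

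**Definition 1 (Excess and Fluctuation).** The *excess* and the *fluctuation* of column $i$ are

$$x_i=1-\frac{\pi p_i-3a_i^2}{\pi-3},\qquad K_i=\mathbb E\big[2-2\cos(g_i-Y_i-s_i\operatorname{sign}Y_i)\big],$$

where $\operatorname{sign}0=0$.

By Lemmas 1 and 2, $x_i\ge x_0(s_i)\ge0$. The next two lemmas bound $K_i$ from both sides using the weight

$$\omega=\frac{16\lambda^2}{5P}+\frac6{A^2}\Big(\frac8{7P}-1\Big).$$

**Lemma 3.** *Suppose the matrix with columns $a_le_l$ has spectral norm at most $\sqrt3$. If $e_i=\sum_{l\ne i}n_le_l$, then*

$$K_i\Big(2+\sum_{l\ne i}\omega(s_l)\,n_l^2\Big)\ge1.$$

**Lemma 4.** *If $x_i<1$, then $K_i\big(2x_i+\omega(s_i)(1-x_i)\big)\le x_i$.*

Together they show that each dimension of linear dependence costs a full unit of excess. This gives the sharp bound.

**Theorem 1.** *Every $m\times r$ matrix $B$ of rank $m$ satisfies*

$$\|B\|_F\cdot\mathbb E\|G\|_B\ \ge\ \sqrt{2/\pi}\;m^{3/2}.$$

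*Equality holds for multiples of orthogonal matrices.*

## 5 Optimality Analysis

Theorem 1 does not bound $\mathrm{OPT}(W)$ by itself, because $B$ may depend on $W$. NOD, for instance, stores every column of $W$. We handle this by separating long and short columns of $B$. The long ones are too few to adapt to the workload, and the short ones can do no better than store its columns one at a time.

Let the columns of $W$ be independent copies of $w=\Sigma^{1/2}G$. Normalize $\|\Sigma\|=1$, and call $k=\operatorname{tr}\Sigma$ the *stable rank* of the model. Let $d=\operatorname{rank}\Sigma$. We assume that $k\to\infty$ and that $d\le C_0k$ for an arbitrary fixed $C_0\ge1$.

Projecting $B$ onto the range of $\Sigma$ preserves $BL=W$, and strictly lowers the cost unless it changes nothing. We may therefore work in $\mathbb R^d$.

### 5.1 Certificates

**Definition 2 (Certificate).** Let $\kappa>0$ and $0<\theta<1$. A *$(\kappa,\theta)$-certificate* for a matrix $B$, possibly empty, consists of an odd $1$-Lipschitz map $X:\mathbb R^d\to\mathbb R^d$ and numbers $t\ge0$ and $\xi\in[0,1/\theta]$ such that:

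- (C1) $|\langle b_i,X(x)\rangle|\le t$ for all $i$ and $x$;
- (C2) $\mathbb E\langle X(G),w\rangle\ge t+\theta k$;
- (C3) $\mathbb E|w-\xi X(G)|^2\le(1-\theta)\|B\|_F^2/(\kappa k^2)$.

By (C1) and (C2), the direction $X$ separates a typical workload column from the columns of $B$. By (C3), projecting $\kappa k^2$ workload columns onto their separating directions loses less squared length than $B$ costs.

**Lemma 5.** *(a) For any $\Sigma$, every $B$ with $\|B\|_F^2\le0.21k^3$ has a $(2/\pi,10^{-3})$-certificate.*

*(b) Let $\Sigma=I_m$ and fix $\kappa<2/\pi$. There is $\theta>0$ such that, for all large $m$, every $B$ with $\|B\|_F^2\le\kappa m^3$ has a $(\kappa,\theta)$-certificate.*

**Lemma 6.** *Fix $\theta$ and $\kappa'<\kappa$. Suppose every $B$ with $\|B\|_F^2\le\kappa k^3$ has a $(\kappa,\theta)$-certificate. If $n\le\kappa'k^2$, then NOD is uniquely optimal w.h.p.*

### 5.2 Independent Queries

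**Theorem 2.** *Let $W$ be an $m\times n$ matrix of independent standard Gaussians, where $m\to\infty$ and $n=n(m)$.*

*(a) If $n\le\kappa m^2$ for a fixed $\kappa<2/\pi$, then NOD is uniquely optimal w.h.p.*

*(b) If $\ln n=o(m)$, then w.h.p.*

$$\mathrm{OPT}(W)=(1+o(1))\min\Big\{mn,\ \tfrac2\pi m^3\Big\},$$

*and the better of NOD and NOQ attains this value.*

By (b), the constant $2/\pi$ in (a) cannot be increased.

Part (b) also holds for the relaxed program of [16], provided the permitted value of $\|W-BL\|_F^2$ is $o(\mathrm{OPT}(W))$. Indeed, for any $0<\eta<1$, a relaxed solution gives the exact decomposition

$$W=\Big[\tfrac1{1-\eta}B\quad\tfrac1\eta(W-BL)\Big]\begin{bmatrix}(1-\eta)L\\ \eta I\end{bmatrix}.$$

### 5.3 Correlated Queries

**Theorem 3.** *In the model of this section, the following hold w.h.p.*

*(a) If $n\le k^2/5$, then NOD is uniquely optimal.*

*(b) If $n\ge7k^2$, then a decomposition that measures rescaled unit counts and one additional query costs less than NOD.*

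The *WRelated* workload of [16] is the product of an $m\times d$ Gaussian matrix $C$ and an independent $d\times n$ Gaussian matrix. Let $d\le m$ and $d\to\infty$, and condition on $C$. W.h.p. $\|C\|_F^2=(1+o(1))md$ and $\|C\|\le(2+o(1))\sqrt m$, so $k\ge(1/4-o(1))d$. Thus NOD is uniquely optimal w.h.p. for $n\le d^2/81$. Low rank alone gives LRM no advantage on this family until the domain size is quadratic in the rank.

## 6 Conclusion

On a workload of independent Gaussian queries, the optimal Laplace decomposition is exactly NOD below $n=\frac2\pi m^2$, and has asymptotically the error of NOQ above it. For correlated Gaussian queries with rank comparable to stable rank, the threshold is of the order of the squared stable rank.

These results are asymptotic, and we draw no conclusion about the particular sizes tested in [16]. The exact threshold for general covariance remains open. So does the threshold for discrete coefficients, as in the *WDiscrete* family.

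## Appendix A. Proofs

### Lemma 1

*Proof.* At $s=0$ we have $P=A=1$ and $\lambda=\mu$, so $z(0)=0$. At $s=3/4$,

$$P\approx0.45325,\qquad\lambda\approx1.32878,\qquad A^2\approx0.47637,\qquad x_0\approx1.036.$$

(a) Differentiation gives

$$x_0'=\frac{2\pi\varphi}{\pi-3}\Big(1-\frac\mu{\lambda A}\Big).$$

The derivative of $\ln(\lambda A)$ is $\nu-1/(3\nu)$, which decreases. Hence $1-\mu/(\lambda A)$ is concave. It vanishes at $0$ and exceeds $0.129$ at $3/4$, so it is at least $0.172s$ in between. Therefore $x_0'\ge7.5s\varphi\ge10s^2\varphi=5K_0'$ on $[0,3/4]$.

(b) The derivative of $\ln(S^2/P^3)$ is $(3\lambda'-2)/\nu$. For $s\ge3/4$, convexity gives $\lambda'(s)\ge\lambda'(3/4)>0.76$. Thus $A^2/P$ increases there, and it exceeds $\pi/3$ already at $3/4$.

(c) On $[0,3/4]$ we have $x_0\ge0$ and $P\ge0.45$, which give $A^2\ge0.94P$. By (b), this also holds for larger $s$. Hence $S^2=\mu^2A^6\ge P^3/2$. ∎

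### Lemma 2

*Proof.* Suppose the code $y$ of $x$ has $y_i>0$, and let $u\ge-y_i$. Adding $u$ to $y_i$ gives the code of $x+ub_i$, because the optimality condition holds with the same dual vector. The analogous statement holds when $y_i<0$. This yields the stated form of $Y_i$ on every line parallel to $e_i$. The code is odd, so $\alpha(x)=-\beta(-x)$.

Since $g_i$ is independent of $(\alpha,\beta)$, we get $p_i=\mathbb EP(\beta)$ and $\mathbb E|Y_i|=\mathbb ES(\beta)$. The function $S(u)-R(s_i)P(u)$ has derivative $(R(s_i)-R(u))\,2\varphi(u)$. Integrating from $s_i$ to $\beta$ and taking expectations gives (3). The integral is nonnegative because $R$ decreases. ∎

### Lemma 3

*Proof.* We build a vector field that has mean $e_i$ but does not change $Y_i$, and then integrate by parts.

*Step 1: cutoff functions.* Fix $l$, and write $s=s_l$, $p=p_l$ and $Y=Y_l$. For $u\ge0$ let $T(u)=\Pr[|Y|>u]=\mathbb EP(\beta+u)$. The function $2\varphi(v)-sP(v)$ is largest at $v=s$. Therefore

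$$0\le-T'(u)=\mathbb E\,2\varphi(\beta+u)\le2\varphi(s)+s\big(T(u)-p\big)\le2\varphi(s).$$

So $U=T(|Y|)/p$ is a $\lambda(s)$-Lipschitz function of $Y$. It equals $1$ when $Y=0$, and is uniform on $(0,1)$ conditionally on $Y\ne0$. Define $\tau_l(Y)=\frac4{3p}(1-U^3)$. Then $\tau_l(0)=0$, and

$$\mathbb E\tau_l=1,\qquad\operatorname{Var}\tau_l=\frac8{7p}-1,\qquad\mathbb E\big[(\tau_l')^2;\,Y\ne0\big]\le\frac{16\lambda(s)^2}{5p}.$$

*Step 2: the vector field.* Let $V=\sum_{l\ne i}n_l\tau_l(Y_l)e_l$. It is bounded and Lipschitz, and $\mathbb EV=e_i$. Put $\tilde V=V-e_i$. The hypothesis on the spectral norm and the bound $a_l\ge A(s_l)$ give

$$\mathbb E|\tilde V|^2\le3\sum_{l\ne i}n_l^2\,\frac{\operatorname{Var}\tau_l}{A(s_l)^2}.$$

On each cone, the $e_l$ in use form a basis with coordinates $Y_l$. In this basis $\nabla V$ is diagonal, with entries $n_l\tau_l'(Y_l)$ for $l\ne i$ and zero for $l=i$. Write $\Omega=\sum_{l\ne i}\omega(s_l)n_l^2$. By (2),

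$$\mathbb E\,\delta(V)^2+\mathbb E|\tilde V|^2=1+2\,\mathbb E|\tilde V|^2+\mathbb E\operatorname{tr}\big((\nabla V)^2\big)\le1+\Omega.\tag{4}$$

*Step 3: integration by parts.* Let $\psi=g_i-Y_i-s_i\operatorname{sign}Y_i$. This function is affine inside each cone. There $V$ is a combination of basis vectors other than $e_i$, so the derivative of $\psi$ along $V$ is $\langle V,e_i\rangle=1+\langle\tilde V,e_i\rangle$.

Because $\tau_l(0)=0$, the field $V$ is tangent to every wall of every cone. Integration by parts on each cone therefore has no boundary term, and gives

$$\mathbb E[\delta(V)\sin\psi]=\mathbb E\big[(1+\langle\tilde V,e_i\rangle)\cos\psi\big].$$

Since $\mathbb E\tilde V=0$, this can be rewritten as

$$1-K_i/2=\mathbb E\big[\delta(V)\sin\psi+\langle\tilde V,e_i\rangle(1-\cos\psi)\big].$$

Now $\sin^2\psi+(1-\cos\psi)^2=2-2\cos\psi$. Cauchy–Schwarz and (4) yield

$$1-K_i\le(1-K_i/2)^2\le K_i(1+\Omega).\qquad∎$$

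### Lemma 4

*Proof.* Drop the index $i$. Since $x_0(s)\le x<1$, Lemma 1(b) gives $s<3/4$. Below, $\lambda$ and $\nu$ without an argument are evaluated at $s$.

*Step 1: comparison with the gap in (3).* We claim that

$$K\le K_0(s)+\Gamma(s)\big(\mathbb E|Y|-S(s)\big),\qquad\Gamma(s)=\frac{2(1+s\lambda)}\nu+\max\Big\{\frac{0.54}\nu,\,2s\lambda\Big\}.\tag{5}$$

Let $\chi(u)=2-2\cos u$. The quantity $g-Y-s\operatorname{sign}Y$ equals $\beta-s$ when $g>\beta$, equals $\alpha+s$ when $g<\alpha$, and equals $g$ otherwise. By Lemma 2, $K=\mathbb Ef(\beta)$ for

$$f(u)=P(u)\chi(u-s)+2\int_0^u\chi\varphi+\chi(s)\big(P(u)-p\big),$$

where the last term has mean zero. We have $f(s)\le K_0(s)$. With $h=u-s$, the derivative is $f'(u)=2\varphi(u)J(u)$, where

$$J(u)=2R(u)\sin h+\big[\chi(s+h)-\chi(s)-\chi(h)\big].$$

The bracket equals $2\sin s\sin h-2(1-\cos s)(1-\cos h)$. Its absolute value is at most $2s|h|$, because $|\chi''|\le2$. Let $\rho=|R(s)-R(u)|$. In view of (3), it suffices to show $J\le\Gamma\rho$ for $h>0$, and $-J\le\Gamma\rho$ for $h<0$.

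For $h>0$, convexity gives $\lambda(u)\ge\lambda(1+\nu h)$, that is, $\rho\ge\nu hR(u)$. Using $s=s\lambda(R(u)+\rho)$, we get

$$J\le2(R(u)+s)|\sin h|\le\Big(\frac{2(1+s\lambda)}\nu+2s\lambda\Big)\rho.$$

For $h<0$, log-convexity gives $R(u)\ge R(s)e^{\nu|h|}$. Hence $|h|\le\lambda\rho/\nu$ and $R(u)\le\rho/(1-e^{-\nu|h|})$. Also $\nu\le\mu$. If $|h|\le\pi$, the bounds $|\sin h|\le|h|e^{-h^2/6}$ and $1-e^{-v}\ge ve^{-v/2}$ give

$$\frac{\nu|\sin h|}{1-e^{-\nu|h|}}\le e^{\nu|h|/2-h^2/6}\le e^{3\mu^2/8}<1.27.$$

If $|h|>\pi$, the left side is at most $\nu+1/\pi<1.27$. Thus $-J\le2(1.27+s\lambda)\rho/\nu$. This proves (5).

*Step 2: conversion to the excess.* The assumption $x<1$ means $\mu^2a^2<2p/3$. Therefore

$$\mathbb E|Y|-S(s)=\mu\big(a^3-A(s)^3\big)\le\tfrac32\mu a\big(a^2-A(s)^2\big)\le(\pi-3)\sqrt{p/6}\,\big(x-x_0(s)\big).$$

Suppose $s\in[s',s'']\subseteq[0,3/4]$, and choose numbers

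$$\bar\omega\ge\omega(s''),\qquad\bar c\ge\max\Big\{\tfrac15,\ (\pi-3)\Gamma(s'')\sqrt{P(s')/6}\Big\},\qquad0\le\underline z\le z(s').$$

The functions $\omega$ and $\Gamma$ increase, because $\lambda$ increases while $P$, $A$ and $\nu$ decrease. By (5) and Lemma 1(a),

$$K\le K_0(s)+\bar c\,\big(x-x_0(s)\big)\le\bar c\,(x-\underline z).$$

The arithmetic–geometric mean inequality now gives

$$K\big(2x+\omega(s)(1-x)\big)\le\bar c\,(x-\underline z)\big(\bar\omega-(\bar\omega-2)x\big)\le\Theta x,$$

where $\Theta=\bar c\,\big(\sqrt{\bar\omega}-\sqrt{\underline z(\bar\omega-2)}\big)^2$.

*Step 3: eight intervals.* The table covers $[0,3/4]$. All entries come from the formulas above, evaluated only at the endpoints. The values $\bar\omega$ and $\bar c$ are rounded up, and $\underline z$ is rounded down.

| $[s',s'']$ | $P(s'')$ | $\lambda(s'')$ | $\bar\omega$ | $\bar c$ | $\underline z$ | $\Theta\le$ |
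|---|---|---|---|---|---|---|
| [0, 0.1] | 0.92034 | 0.86262 | 4.17 | 0.206 | 0 | 0.86 |
| [0.1, 0.2] | 0.84148 | 0.92942 | 5.85 | 0.222 | 0.030 | 0.96 |
| [0.2, 0.3] | 0.76418 | 0.99817 | 8.07 | 0.239 | 0.107 | 0.99 |
| [0.3, 0.4] | 0.68916 | 1.06876 | 11.01 | 0.260 | 0.211 | 0.98 |
| [0.4, 0.5] | 0.61708 | 1.14108 | 14.92 | 0.290 | 0.323 | 0.97 |
| [0.5, 0.6] | 0.54851 | 1.21503 | 20.16 | 0.322 | 0.426 | 0.95 |
| [0.6, 0.7] | 0.48393 | 1.29050 | 27.22 | 0.354 | 0.507 | 0.96 |
| [0.7, 0.75] | 0.45325 | 1.32878 | 31.64 | 0.358 | 0.553 | 0.90 |

In every row $\Theta<1$. ∎

### Theorem 1

*Proof.* Let $\mathcal F(B)=\mathbb E\|G\|_B/\mu+\frac12\|B\|_F^2$. Its minimum over positive multiples of $B$ is $\frac32(\|B\|_F\,\mathbb E\|G\|_B/\mu)^{2/3}$. So it suffices to prove $\mathcal F(B)\ge3m/2$, which is trivial for $m=0$. Suppose it fails, and take the smallest dimension $m$ in which it does.

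Every counterexample in this dimension has $\|B\|^2\le3$. Otherwise, project $B$ and $G$ onto the orthogonal complement of the top left singular vector. The first term of $\mathcal F$ does not increase, and the second drops by more than $3/2$. This would give a counterexample in dimension $m-1$.

Take a counterexample, rescale its columns slightly to make it generic, and discard unused columns. Then

$$\tfrac32m>\mathcal F(B)=\sum_i\Big(\frac{a_i^3}{|b_i|}+\frac{|b_i|^2}2\Big)\ge\tfrac32\sum_ia_i^2.$$

Let $B'$ have columns $a_ie_i$. The representation $G=\sum_iY_ie_i$ shows that $\mathcal F(B')\le\frac32\sum_ia_i^2$. So $B'$ is also a counterexample, and $\|B'\|^2\le3$. This is the hypothesis of Lemma 3.

Let $I=\{i:x_i<1\}$. Since $\sum_ip_i=m$ and $\sum_ia_i^2<m$,

$$\sum_{i\in I}(1-x_i)\ge\sum_i(1-x_i)=\frac{\pi m-3\sum_ia_i^2}{\pi-3}>m.\tag{6}$$

Write $\omega_l=\omega(s_l)$. The space $\mathcal N=\{v\in\mathbb R^I:\sum_lv_le_l/\sqrt{\omega_l}=0\}$ has dimension at least $|I|-m$. Take $v\in\mathcal N$ with $v_i\ne0$, scaled so that $v_i=-\sqrt{\omega_i}$, and let $\Omega=\sum_{l\ne i}v_l^2$.

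Lemma 3, with $n_l=v_l/\sqrt{\omega_l}$, gives $K_i(2+\Omega)\ge1$. Lemma 4 then gives $x_i(2+\Omega)\ge2x_i+\omega_i(1-x_i)$, or equivalently

$$\frac{v_i^2}{|v|^2}=\frac{\omega_i}{\omega_i+\Omega}\le x_i.$$

The $i$-th diagonal entry of the orthogonal projection onto $\mathcal N$ is the maximum of $v_i^2$ over the unit ball of $\mathcal N$. It is therefore at most $x_i$. Taking the trace gives $|I|-m\le\sum_{i\in I}x_i$, which contradicts (6).

For orthogonal $B$, we have $\|B\|_F=\sqrt m$ and $\mathbb E\|G\|_B=\mu m$, so equality holds. ∎

### Lemma 5

*Proof.* (a) We first show that the residual $Z$ of $G$ at level $t>0$ satisfies

$$\mathbb E|G-Z|^2\le\frac{8\|B\|_F^2}{27t^2}.\tag{7}$$

Both sides are continuous under rescaling of the columns, so assume $B$ is generic. Locally, almost everywhere, the $1$-Lipschitz map $G-Z$ takes values in the span of the columns in use. Its divergence is therefore at most their number, as in the degrees-of-freedom formula for the Lasso [14]. Hence $\mathbb E\langle G,G-Z\rangle\le\sum_ip_i$. By (1), Lemma 2 and Lemma 1(c),

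$$\mathbb E|G-Z|^2\le\sum_i\big(p_i-t\,\mathbb E|y_i|\big)\le\sum_i\Big(p_i-\frac{t\,p_i^{3/2}}{\sqrt2\,|b_i|}\Big).$$

Maximizing each term over $p_i\ge0$ proves (7).

Now let $Z$ be the residual for the matrix $\Sigma^{1/2}B$ at level $t=k/2$. Put $X=\Sigma^{1/2}Z$ and $\xi=1$. Then (C1) holds. By (7), $\mathbb E|w-X|^2\le\frac{32}{27}\|B\|_F^2/k^2$, which implies (C3). Finally, Cauchy–Schwarz gives (C2):

$$\mathbb E\langle X,w\rangle\ge k-\sqrt{k\,\mathbb E|w-X|^2}\ge k\big(1-\sqrt{6.72/27}\big)>0.501k.$$

(b) A certificate remains valid when $\kappa$ or $\theta$ is decreased. By (a), we may assume that $\sigma^2=\|B\|_F^2/(\mu^2m^3)$ is at least $0.3$. Fix $\eta>0$ with $(1+15\eta)\kappa/\mu^2\le1-\eta$, and define $\rho>0$ by

$$\rho^2=(1+2\eta)^{-2}-\sigma^2\ \ge\ 1-4\eta-\sigma^2\ \ge\ \eta.$$

Let $M=\mathbb E|G|$, so that $M^2\ge m-1$. For the code $y$ and residual $Z$ at level $t$, put

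$$u=\mathbb E\|y\|_1,\qquad E=\mathbb E|Z|^2,\qquad F=\mathbb E\langle Z,G\rangle=E+tu.$$

Append to $B$ the matrix $\mu m\rho\,O$, where $O$ is orthogonal. The result has Frobenius norm $\mu m^{3/2}/(1+2\eta)$. It represents $G=By+Z$ with $\mathcal L_1$ norm $\|y\|_1+\|O^TZ\|_1/(\mu m\rho)$. For uniformly random $O$, the mean of $\|O^TZ\|_1$ is $\mu m|Z|/M$. Averaging Theorem 1 over $O$ thus gives, for every $t>0$,

$$u+\frac{\sqrt E}{\rho M}\ge1+2\eta.\tag{8}$$

Let $t_0=4\eta\rho^2M^2\ge4\eta^2(m-1)$. Since $\sqrt E/(\rho M)\le\eta+E/t_0$, inequality (8) gives $F\ge(1+\eta)t$ at $t=t_0$. The function $F$ is continuous in $t$ and at most $m$. We can therefore fix $t\ge t_0$ with $F=(1+\eta)t$.

Take $X=Z$ and $\xi=F/E$. Condition (C1) holds, and (C2) holds for small $\theta$ because $F-t\ge\eta t_0$. Since $F^2\le mE$, we have $\xi\le m/t_0$, which is bounded.

Comparing $u+E/t=1+\eta$ with (8) gives $t\ge\rho M\sqrt E$. Hence, for large $m$,

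$$\mathbb E|G-\xi Z|^2=m-\frac{F^2}E\le m-\rho^2(m-1)\le(\sigma^2+4\eta)m+1\le(1+15\eta)\sigma^2m.$$

The last expression is at most $(1-\eta)\|B\|_F^2/(\kappa m^2)$, which proves (C3). ∎

### Lemma 6

*Proof.* Put $\gamma=\theta/(2C_0)<1/2$. We choose a small constant $\eta$ depending on $\theta$ and $C_0$, and then a much smaller constant $\zeta$. Constants hidden in $O(\eta)$ depend only on $\theta$ and $C_0$. The constants $C_1$, $c_2$ and $C_3$ may also depend on $\eta$, but not on $\zeta$. Define $\Lambda_1$ by $\ln\ln\Lambda_1-\ln\ln8=2/\zeta$, and let $q(\Lambda)=\lceil9\Lambda/(\theta\gamma)\rceil$.

*Step 1: an event uniform over a net.* For a matrix $\tilde B$ with columns in $\eta\mathbb Z^d$, define

$$H(\tilde B)=C_1k\sum_i\ln\big(e+|\tilde b_i|^2/k\big).$$

By comparison of volumes, for $u\ge1$ there are at most $(Cu)^d$ lattice points with $|v|^2\le uk$, where $C=C(\eta)$. For large $C_1$ it follows that $\sum_v(e+|v|^2/k)^{-C_1k}\le e^{-k}$. Summing over the number of columns gives

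$$\sum_{\tilde B\ne\emptyset}e^{-H(\tilde B)}=o(1).\tag{9}$$

Fix a certificate for each such $\tilde B$ with $\|\tilde B\|_F^2\le\kappa k^3$. Write $w_j=\Sigma^{1/2}G_j$ and $X_j=X(G_j)$, and let $E=\mathbb E|X_j|^2$ and $F=\mathbb E\langle X_j,w_j\rangle$. The $X_j$ are independent and centered. The variance bound, (C2) and Cauchy–Schwarz give

$$\theta^2k\le E\le C_0k,\qquad\theta k\le F\le C_0k.$$

For an index set $J$, let $X_J$ and $W_J$ be the matrices of the corresponding columns. Call $J$ *bad* if $|J|\le q(\Lambda_1)$ and

$$\|X_J^TX_J-EI\|>\eta k\quad\text{or}\quad\|X_J^TW_J-FI\|>\eta k.$$

For unit vectors $v,v'$, the quantities $|X_Jv|$ and $|X_Jv\pm W_Jv'|$ are $2$-Lipschitz in $(G_j)$ and have second moments $O(k)$. Concentration, polarization and a $\frac14$-net in $\mathbb R^J$ show that $J$ is bad with probability at most $6\cdot81^{|J|}e^{-2c_2k}$. There are only polynomially many candidate sets, so for large $k$ the expected number of bad sets is at most $e^{-c_2k}$. By independence, $N$ disjoint bad sets exist with probability at most $e^{-c_2kN}$.

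The function $(\sum_j|w_j-\xi X_j|^2)^{1/2}$ is $(2/\theta)$-Lipschitz. By (C3), its mean is at most $\sqrt{1-\theta}\,\|\tilde B\|_F$. Using (9), we conclude that w.h.p. the following hold for all these $\tilde B$ at once, with $H=H(\tilde B)$:

- (E1) Every family of disjoint bad sets has at most $H/(c_2k)$ members.
- (E2) $\big(\sum_j|w_j-\xi X_j|^2\big)^{1/2}\le\sqrt{1-\theta}\,\|\tilde B\|_F+\frac2\theta\sqrt{2H}$.

This includes the empty matrix. For it, (E1) fails with probability at most $e^{-c_2k}$, and (C3) forces $w_j=\xi X_j$. Also, w.h.p. $|w_j|^2=(1+o(1))k$ for all $j$, so that $\|W\|_F^2\le\kappa k^3$. The rest of the proof is deterministic.

*Step 2: long and short columns.* Let $(B,L)$ be a decomposition with $\|B\|_F^2\le\|W\|_F^2$. Put $\ell_i=|b_i|^2/k$ and $T=\sum_{\ell_i>8}|b_i|^2$. For $\ell>8$ we have $\int_8^\ell d\Lambda/\ln\Lambda\le2\ell/\ln\ell$. Therefore

$$\int_8^{\Lambda_1}\Big(\Lambda\sum_{\ell_i>\Lambda}\ln\ell_i\Big)\frac{d\Lambda}{\Lambda\ln\Lambda}\le\frac{2T}k.$$

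The measure $d\Lambda/(\Lambda\ln\Lambda)$ has mass $2/\zeta$ on this interval. So some $\Lambda\in[8,\Lambda_1]$ satisfies $\Lambda\sum_{\ell_i>\Lambda}\ln\ell_i\le\zeta T/k$.

Call $b_i$ *long* if $\ell_i>\Lambda$, and *short* otherwise. Let $T_0\le T$ be the total squared length of the long columns. Round their coordinates toward zero to multiples of $\eta$, and call the resulting matrix $\tilde B$. Then

$$\|\tilde B\|_F^2\le T_0,\qquad\Lambda H\le2C_1\zeta T.\tag{10}$$

Use the certificate of $\tilde B$, and let $q=q(\Lambda)$. Remove the indices in a maximal disjoint family of bad sets of size at most $q$. By (E1), at most $qH/(c_2k)$ indices are removed. Call the others *regular*. No set of at most $q$ regular indices is bad.

For regular $j$, define

$$u_j=X_j/|X_j|,\qquad h_j=\langle u_j,w_j\rangle,\qquad\alpha_{ij}=|\langle b_i,u_j\rangle|/h_j.$$

For small $\eta$, these quantities have the following properties.

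1. $h_j=(1+O(\eta))F/\sqrt E$. In particular, $h_j^2\ge\theta\gamma k$.
2. $|\langle u_j,w_{j'}\rangle|=O(\eta)h_j$ for distinct regular $j,j'$.
3. $\sum_{j\in J}\langle b,u_j\rangle^2\le(1+O(\eta))|b|^2$ for every vector $b$ and every set $J$ of at most $q$ regular indices.
4. $\alpha_{ij}\le1-\gamma$ for long $b_i$.

The first three follow from the absence of bad sets. For the fourth, (C1) and (C2) give $|\langle b_i,X_j\rangle|\le F-\theta k+\eta\sqrt d\,|X_j|$, while $\langle w_j,X_j\rangle\ge F-\eta k$.

*Step 3: charging the short columns.* Join $i$ to a regular $j$, written $i\sim j$, if $\alpha_{ij}>1-\gamma$. Only short columns have neighbors. Each has fewer than $q$, since otherwise properties 1 and 3 would give $q\theta\gamma k/4\le2\Lambda k$.

From $w_j=\sum_iL_{ij}b_i$ we obtain

$$1\le\sum_i|L_{ij}|\,\alpha_{ij}.\tag{11}$$

So every regular $j$ has a neighbor with $\alpha_{ij}\ge1$. Call $j$ *tight* if $\sum_{i\sim j}\alpha_{ij}^2\le1+\gamma/4$, and *loose* otherwise. A tight $j$ has exactly one neighbor $i$. For this neighbor, (11) gives

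$$1\le|L_{ij}|(1+\gamma/4)+(1-|L_{ij}|)(1-\gamma),$$

so $|L_{ij}|\ge4/5$. If two tight indices $j,j'$ had the same neighbor, then $|\langle u_j,w_{j'}\rangle|\ge(\frac45-\frac15)h_j$, contrary to property 2. Hence each $i$ has at most one tight neighbor.

Give each short column the charge

$$\mathrm{ch}_i=\sum_{\text{tight }j\sim i}\langle b_i,u_j\rangle^2+\frac1{1+\gamma/4}\sum_{\text{loose }j\sim i}\langle b_i,u_j\rangle^2.$$

By construction, $\sum_{j\text{ regular}}h_j^2\le\sum_i\mathrm{ch}_i$. There are two cases.

- If $i$ has no loose neighbor, it has at most one neighbor. Then $\mathrm{ch}_i\le\min\{|b_i|^2,3k\}$.
- If $i$ has a loose neighbor, the loose terms make up at least a tenth of $\sum_{j\sim i}\langle b_i,u_j\rangle^2$. Indeed, each has $\alpha_{ij}^2\ge1/4$, a tight term has $\alpha_{ij}^2\le9/8$, and property 1 applies. By property 3, for small $\eta$,
$$\mathrm{ch}_i\le(1-\gamma/50)(1+O(\eta))|b_i|^2\le(1-\gamma/100)|b_i|^2.$$

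In both cases $\mathrm{ch}_i\le|b_i|^2$, and $\mathrm{ch}_i\le(1-\gamma/100)|b_i|^2$ whenever $\ell_i>8$. Consequently,

$$\sum_{j\text{ regular}}h_j^2\le\|B\|_F^2-T_0-\frac\gamma{100}(T-T_0).\tag{12}$$

*Step 4: summation.* For regular $j$, the number $|w_j|^2-h_j^2$ is the squared distance from $w_j$ to the line through $X_j$. It is therefore at most $|w_j-\xi X_j|^2$. The removed columns have total squared length at most $2qH/c_2$. By (E2) and (10),

$$\|W\|_F^2-\sum_{j\text{ regular}}h_j^2\le(1-\theta)T_0+C_3\sqrt\zeta\,T.$$

Add (12), and choose $\zeta$ with $C_3\sqrt\zeta\le\gamma/200$. This gives

$$\|W\|_F^2\le\|B\|_F^2-\gamma T/200.$$

Hence $T=0$ and $\|B\|_F=\|W\|_F$.

Now $\tilde B$ is empty, so every $j$ is regular, $u_j=w_j/|w_j|$ and $h_j=|w_j|$. Equality holds throughout $\sum_jh_j^2\le\sum_i\mathrm{ch}_i\le\|B\|_F^2$. The second equality rules out loose indices, and forces each nonzero $b_i$ to be parallel to $w_j$ for its unique neighbor $j$. The first equality then gives $b_i=\pm w_j$. Finally, (11) forces $|L_{ij}|=1$ for these pairs, so all other entries of $L$ vanish. Thus $(B,L)$ is NOD. ∎

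### Theorem 2

*Proof.* For (a), apply Lemma 5(b) with a constant strictly between $\kappa$ and $2/\pi$, and then Lemma 6.

For (b), NOD costs $(1+o(1))mn$ w.h.p. Each $\|w_j\|_1$ has mean $\mu m$ and is $\sqrt m$-Lipschitz in $w_j$. Since $\ln n=o(m)$, a union bound shows that NOQ costs $(1+o(1))\mu^2m^3$.

For the lower bound, fix $\kappa<2/\pi$ and keep only the first $\min\{n,\lfloor\kappa m^2\rfloor\}$ columns. Deleting columns cannot increase $\mathrm{OPT}$, so (a) gives $\mathrm{OPT}(W)\ge(1-o(1))\min\{mn,\kappa m^3\}$. Since $\kappa$ can be arbitrarily close to $2/\pi$, the claim follows. ∎

### Theorem 3

*Proof.* Part (a) follows from Lemma 5(a) and Lemma 6, with $\kappa=0.21$ and $\kappa'=0.2$.

For (b), let $v$ be a top unit eigenvector of $\Sigma$. The numbers $g_j=\langle v,w_j\rangle$ are independent standard normals. Put $\sigma_j=\operatorname{sign}(g_j)(|g_j|-1)_+$ for $j\le\lceil7k^2\rceil$, and $\sigma_j=0$ for larger $j$. W.h.p., uniformly over $j\le\lceil7k^2\rceil$,

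$$|\sigma_j|=O(\sqrt{\ln k}),\qquad|w_j|^2=k+O(\sqrt{k\ln k}).$$

Let $L$ consist of the row $(\sigma_j/k)_j$ and the diagonal matrix with entries $1-|\sigma_j|/k$. Let the corresponding columns of $B$ be $kv$ and

$$b_j=\frac{w_j-\sigma_jv}{1-|\sigma_j|/k}.$$

This is a decomposition of $W$. Uniformly over $j\le\lceil7k^2\rceil$,

$$|b_j|^2=\frac{|w_j|^2-\sigma_j^2-2|\sigma_j|}{(1-|\sigma_j|/k)^2}=|w_j|^2-\sigma_j^2+o(1),$$

and $b_j=w_j$ for the other indices. We have $\mathbb E\sigma_1^2=2P(1)-2\varphi(1)>0.15$. By the law of large numbers, w.h.p.

$$\|B\|_F^2-\|W\|_F^2\le\big(1-7\cdot0.15+o(1)\big)k^2<0.\qquad∎$$
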